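# On the necessity of early stopping in the iterative regularization method assisted by the graph Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method IRMGL+Ψ of Bajpai, Mittal and Giri adds to the Landweber step a graph Laplacian that is rebuilt from each iterate and weighted by the squared residual. It is terminated by the discrepancy principle. We ask whether it has to be terminated at all.

Under the original parameter condition, for an injective operator and a nonconstant image satisfying a local coercivity condition, we give a necessary and sufficient condition on the noise. For noise $\delta\xi_0$, the iterates beyond the discrepancy index approach the true image uniformly as $\delta\to0$ if and only if $\xi_0$ lies in the range of the operator, or its distance to the image of the ball of radius $\rho$ varies slowly with $\rho$. Every $\xi_0$ outside the closure of the range qualifies. For such noise and small $\delta$, the unstopped iteration converges, and its limit does not depend on Ψ.

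For injective blurs on the infinite pixel lattice, every image is coercive. In the Sobolev space $H^2$ on the torus, coercivity follows from the positivity of an explicit function of the image. If this function is negative somewhere, the operator is compact and the graph step is small, then for data outside the range the unstopped iteration fails from generic starting points. Finally, for high-contrast piecewise constant images on a finite grid and inconsistent data, we give conditions under which the unstopped iteration removes null-space errors that the stopped one retains.

## 1. Introduction

We study the linear ill-posed equation
$$Au=v,\tag{1.1}$$
where $A:\mathcal U\to\mathcal V$ is a nonzero bounded operator between real Hilbert spaces. The image $u^\dagger$ is to be recovered from a perturbation $v^\delta$ of $v=Au^\dagger$, with
$$\xi:=v^\delta-v,\qquad\|\xi\|\le\delta.\tag{1.2}$$

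Graph-based regularization connects nearby pixels of similar intensity in a preliminary reconstruction $\Psi(v^\delta)$. Bianchi et al. [7] used the resulting graph Laplacian in a variational method, and Aleotti et al. [1] analysed variational schemes in which the graph is updated. Bajpai, Mittal and Giri [5] introduced the explicit iteration IRMGL+Ψ,
$$u_{k+1}^\delta=u_k^\delta-\alpha_kA^*(Au_k^\delta-v^\delta)-\beta_k\Delta_{u_k^\delta}u_k^\delta,\qquad u_0^\delta=\Psi(v^\delta),\tag{1.3}$$
where $\Delta_u$ is the graph Laplacian built from $u$. They proved that it is a regularization method when stopped at
$$k_\delta=\min\{k\ge0:\|Au_k^\delta-v^\delta\|\le\tau\delta\}.\tag{1.4}$$
Heuristic and statistical stopping rules were added in [3], and a version with denoisers appeared in [4].

The works [3, 4, 5] take the need for stopping as given. This is natural, since the Landweber iterates are unbounded unless $v^\delta\in\mathcal R(A)+\mathcal R(A)^\perp$ [8, Theorem 6.1]. However, $\beta_k$ is proportional to the squared residual when the residual is small. This choice, also found in [2], keeps the graph term harmless before the stopping index. After that index, noise that cannot be fitted keeps the graph term switched on. We therefore ask:

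*Does IRMGL+Ψ need early stopping?*

For injective $A$ the question has content only in infinite dimensions. We accordingly consider (1.3) on finite grids, in $\ell^2(\mathbb Z^2)$, and in $H^2(\mathbb T^2)$. The results are as follows.

- **The noise.** Let $A$ be injective, let the parameters and Ψ satisfy Assumption 3.1, and let $u^\dagger$ be nonconstant and coercive (Definition 2.2). Then the long-time error is equivalent to an explicit functional $\omega(\xi)$, up to a term vanishing with $\delta$, whenever either is small (Theorems 3.7 and 3.8). Stopping can be dispensed with exactly when $\omega(\xi)\to0$ (Corollary 3.9).
- **The image.** For injective blurs on $\mathbb Z^2$, every image is coercive, however high its edges. In $H^2(\mathbb T^2)$ it suffices that a certain function $m_{u^\dagger}$ be positive (Proposition 2.3). For compact $A$ and small graph steps, a negative value of $m_{u^\dagger}$ makes the unstopped iteration fail from generic starting points, for all data outside $\mathcal R(A)$ (Theorem 3.10).
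- **The null space.** On a finite grid, let $u^\dagger$ be piecewise constant with high contrast, and let $A$ be injective on the images with the same pieces. With inconsistent data and small graph steps, the unstopped iteration reduces a bounded initial error to $O(\delta)$ plus a term exponentially small in the squared contrast. The stopped iteration need not do so (Theorem 3.11).

Weighting a penalty by the squared residual is the idea behind multiplicative regularization [15] and Regińska's rule [14]. The closest result known to us is due to Gockenbach and Gorgin [9]. They proved weak convergence of Tikhonov regularization with Regińska's rule when a sufficiently large part of the noise lies outside the range. Here we obtain strong convergence under a necessary and sufficient condition, for the whole trajectory of an iteration with a nonmonotone regularizing term. The unstopped iteration does not use $\delta$, so some restriction on the noise is unavoidable by Bakushinskii's theorem [6]; see [12] for such restrictions in the theory of heuristic rules.

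Section 2 collects the properties of the graph term and introduces $\omega$. Section 3 contains the convergence analysis and the converse results. Section 4 treats tomography and deblurring, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Images and graphs

We use three node sets $S$, each with its image space.

- **(F)** $S$ is a finite rectangular grid and $\mathcal U=\mathbb R^S$, as in [5].
- **(L)** $S=\mathbb Z^2$ and $\mathcal U=\ell^2(\mathbb Z^2)$.
- **(C)** $S=\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ and $\mathcal U=H^2(\mathbb T^2)$, with $\|u\|=\|\Lambda u\|_{L^2}$ and $\Lambda=I-\partial_1^2-\partial_2^2$.

Norms and adjoints always refer to the inner products of $\mathcal U$ and $\mathcal V$. Write $a\sim b$ if $0<|a-b|\le R$, where $|\cdot|$ is the $\ell^1$, $\ell^2$ or $\ell^\infty$ distance. In (F) and (L) we take $R\ge1$, and integrals over nodes are sums. In (C) we take $0<R<\pi$ and use Lebesgue measure. Let $D$ be the largest measure of a neighbourhood $\{b:b\sim a\}$.

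For $\sigma>0$, the graph Laplacian built from $u$ is
$$\Delta_uw(a)=\int_{b\sim a}e^{-|u(a)-u(b)|^2/\sigma}\,(w(a)-w(b))\,db.$$
In (F) and (L) it is symmetric and $0\le\Delta_u\le2D$. With $\psi(t)=te^{-t^2/\sigma}$, define
$$N(u)(a):=\Delta_uu(a)=\int_{b\sim a}\psi(u(a)-u(b))\,db,\qquad m_u(a):=\int_{b\sim a}\psi'(u(a)-u(b))\,db.$$
Note that $\psi'\le1$, and that $\psi'(t)<0$ exactly when $t^2>\sigma/2$.

**Lemma 2.1.** *The map $N:\mathcal U\to\mathcal U$ is continuously differentiable, and $N(u)\ne0$ for nonconstant $u$. Moreover:*

*(i) In (L), the operator $N'(u)-\Delta_0$ is compact.*

*(ii) In (C), $m_u\in H^2$ depends continuously on $u$, and $w\mapsto N'(u)w-m_uw$ is compact. If $h_n\rightharpoonup0$ in $H^2$ and $f\in H^2$, then*
$$\|N(u+h_n)-N(u)-m_uh_n\|\to0,\qquad\|\Lambda(fh_n)-f\Lambda h_n\|_{L^2}\to0.\tag{2.1}$$

*Proof.* We have $\int uN(u)=\frac12\iint_{a\sim b}t\psi(t)$ with $t=u(a)-u(b)$. Since the graph is connected, this is positive for nonconstant $u$.

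Differentiability is clear in (F). In (L) and (C), pointwise multiplication is continuous on $\mathcal U$, and the translations $T_y$ are strongly continuous isometries. We have
$$N(u)=\int_{y\sim0}\psi(u-T_yu)\,dy,$$
and $\psi$ is entire with $\psi(0)=0$. Expanding $\psi$ in its power series shows that $N$ is smooth, with
$$N'(u)w=\int_{y\sim0}\psi'(u-T_yu)(w-T_yw)\,dy.$$
The same argument applies to $u\mapsto m_u$ in (C).

In (L), each function $\psi'(u-T_yu)-1$ tends to zero at infinity. Multiplication by it is therefore compact, which proves (i).

In (C), the operator $G=\int_{y\sim0}T_y\,dy$ is compact by the Riemann–Lebesgue lemma. Write $\psi'(s-t)=\sum c_{ij}s^it^j$. Then
$$m_uw-N'(u)w=\sum c_{ij}\,u^i\,G(u^jw),$$
which is a norm-convergent series of compact operators.

Factoring $h^2$ out of the power series and using the product rule gives, for $f,h$ in bounded subsets of $H^2$,
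$$\|\psi(f+h)-\psi(f)-\psi'(f)h\|\le C\|h^2\|\le C\|h\|_{W^{1,4}},\qquad\|\Lambda(fh)-f\Lambda h\|_{L^2}\le C\|h\|_{W^{1,4}}.$$
Here we used $W^{1,4}\subset L^\infty$. The embedding $H^2\subset W^{1,4}$ is compact, so (2.1) follows. ∎

**Definition 2.2.** The image $u^\dagger$ is *coercive* if there are $c,K>0$ such that
$$\langle N'(u^\dagger)w,w\rangle\ge2c\|w\|^2-K\|Aw\|^2\qquad\text{for all }w\in\mathcal U.$$

Thus the graph term is only required to damp the directions that $A$ hardly sees.

**Proposition 2.3.** *Let $A$ be injective.*

*(i) In (F) or (L), if $A^*A+\Delta_0\ge c_0I$ for some $c_0>0$, then every image is coercive.*

*(ii) In (C), the image $u^\dagger$ is coercive if $\min m_{u^\dagger}>0$.*

*Proof.* For a compact operator $B$ and $\epsilon>0$, there is $K_\epsilon$ with
$$\|Bw\|\le\epsilon\|w\|+K_\epsilon\|Aw\|.$$
This is Ehrling's inequality. If it failed, there would be unit vectors with $Aw_n\to0$ and $\|Bw_n\|\ge\epsilon$, whereas injectivity forces $w_n\rightharpoonup0$.

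By Lemma 2.1, $\langle N'(u^\dagger)w,w\rangle$ is at least $c_0\|w\|^2-\|Aw\|^2-\|Bw\|\|w\|$ in case (i), and at least $(\min m_{u^\dagger})\|w\|^2-\|Bw\|\|w\|$ in case (ii), with $B$ compact. Ehrling's and Young's inequalities complete the proof. ∎

By a *blur* on $\mathbb Z^2$ we mean convolution with a summable kernel of nonzero sum. A blur satisfies the inequality in (i), because the symbol of $\Delta_0$ vanishes only at frequency zero.

### 2.2. A functional of the noise

**Definition 2.4.** An *$\varepsilon$-splitting* of $\xi\in\mathcal V$ is a representation
$$\xi=Az+\zeta,\qquad\|z\|\le\varepsilon,\qquad\|A^*\zeta\|\le\varepsilon\|\zeta\|^2.$$
We denote by $\omega(\xi)$ the infimum of all $\varepsilon>0$ for which an $\varepsilon$-splitting exists.

The part $Az$ can be fitted at little cost, while $\zeta$ can hardly be fitted at all. Indeed, for every $w\in\mathcal U$,
$$\|Aw-\zeta\|^2\ge\|Aw\|^2+(1-2\varepsilon\|w\|)\|\zeta\|^2.\tag{2.2}$$
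Taking $w=-z$ gives $\|\zeta\|^2\le2\|\xi\|^2$ when $\varepsilon\le1/2$.

For a fixed noise direction $\xi_0$, put
$$d(\rho)=\min_{\|x\|\le\rho}\|\xi_0-Ax\|.$$
Distance functions of this kind are used in [11] to measure the smoothness of solutions.

**Lemma 2.5.** *We have $\omega(\delta\xi_0)\to0$ as $\delta\to0$ if and only if*
$$\xi_0\in\mathcal R(A)\qquad\text{or}\qquad\lim_{\rho\to\infty}\frac{d(2\rho)}{d(\rho)}=1.\tag{2.3}$$

*Proof.* If $\xi_0\in\mathcal R(A)$, take $\zeta=0$. Otherwise $d$ is positive and nonincreasing.

Let $\delta\xi_0=Az+\zeta$ be an $\varepsilon$-splitting with $\varepsilon\le1/6$. Then $\delta\,d(1/\delta)\le\|\zeta\|$. Applying (2.2) to $w=x-z$ with $\|x\|\le2$ gives $\delta^2d(2/\delta)^2\ge(1-6\varepsilon)\|\zeta\|^2$. Hence $\omega(\delta\xi_0)\to0$ implies (2.3).

Conversely, fix $\varepsilon>0$ and set $\rho=\varepsilon/\delta$. Let $x$ attain $d(\rho)$, and put $y=\xi_0-Ax$. Optimality gives $\langle A^*y,x\rangle=\rho\|A^*y\|$. For $\|x'\|\le\rho/2$ it follows that
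$$\|\xi_0-Ax'\|^2\ge\|y\|^2+2\langle A^*y,x-x'\rangle\ge\|y\|^2+\rho\|A^*y\|.$$
Therefore $z=\delta x$ and $\zeta=\delta y$ satisfy $\|z\|\le\varepsilon$ and
$$\frac{\|A^*\zeta\|}{\|\zeta\|^2}\le\frac1\varepsilon\left(\frac{d(\rho/2)^2}{d(\rho)^2}-1\right).$$
By (2.3), the right side is at most $\varepsilon$ for small $\delta$. ∎

### 2.3. Perturbed Landweber steps

**Lemma 2.6.** *Let $B$ be a bounded operator between Hilbert spaces, and let $0<\eta\le\alpha\le\|B\|^{-2}$. Then*
$$\|(I-\alpha B^*B)w-f\|^2\le\|w\|^2-\tfrac\eta2\|Bw\|^2-2\langle w,f\rangle+3\|f\|^2,\tag{2.4}$$
$$\|(I-\alpha B^*B)w-B^*q\|^2\le\|w\|^2-\tfrac\eta4\|Bw\|^2+\tfrac7\eta\|q\|^2.\tag{2.5}$$
*If $B$ is injective, $\eta\le\alpha_k\le\|B\|^{-2}$, $\sum\|p_k\|<\infty$ and $w_{k+1}=(I-\alpha_kB^*B)w_k-p_k$, then $w_k\to0$.*

*Proof.* For (2.4), expand the square and use
$$\|(I-\alpha B^*B)w\|^2\le\|w\|^2-\alpha\|Bw\|^2,\qquad2\alpha\langle Bw,Bf\rangle\le\tfrac\alpha2\|Bw\|^2+2\|f\|^2.$$
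Taking $f=B^*q$ and applying Young's inequality gives (2.5).

The products $\prod_{i=j}^{k}(I-\alpha_iB^*B)$ have norm at most one. For injective $B$ they tend strongly to zero as $k\to\infty$, by the spectral theorem. Hence $\limsup_k\|w_k\|\le\sum_{i\ge j}\|p_i\|$ for every $j$. ∎

## 3. The iteration without early stopping

### 3.1. The method

We drop the superscript $\delta$ where no confusion can arise, and write
$$e_k=u_k-u^\dagger,\qquad r_k=Au_k-v^\delta=Ae_k-\xi,\qquad p_k=\beta_kN(u_k).$$
The parameters are those of [5]:
$$\alpha_k=\min\left\{\frac{\eta_0\|r_k\|^2}{\|A^*r_k\|^2},\eta_1\right\},\qquad\beta_k=\min\left\{\frac{\nu_0\|r_k\|^2}{\|N(u_k)\|},\frac{\nu_1}{\|N(u_k)\|},\nu_2\right\},\tag{3.1}$$
with positive constants $\eta_0,\eta_1,\nu_0,\nu_1,\nu_2$. We set $\alpha_k=\eta_1$ if $A^*r_k=0$, and $\beta_k=0$ if $N(u_k)=0$. The iteration (1.3) is run for all $k\ge0$.

With $\eta=\min\{\eta_0/\|A\|^2,\eta_1\}$ we have
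$$\eta\le\alpha_k\le\eta_1,\qquad\|p_k\|\le\min\{\nu_0\|r_k\|^2,\nu_1\}.$$
Each coefficient in (3.1) is bounded, and is continuous wherever the vector it multiplies is nonzero. Hence $u_{k+1}$ depends continuously on $(u_k,v^\delta)$.

**Assumption 3.1.** The map Ψ is continuous at $v$. For some $\wp>0$,
$$C_0:=\eta-\frac{\eta_1}{\tau}-\nu_0(\wp+\nu_1)-\eta_0\eta_1>0,$$
and one of the following holds:

- (a) $\|\Psi(v)-u^\dagger\|<\wp$;
- (b) the setting is (F) or (L), and $\|u^\dagger\|\le\wp$.

**Assumption 3.2.** The operator $A$ is injective, and $u^\dagger$ is nonconstant and coercive.

The inequality $C_0>0$ is the parameter condition of [5], and (a) is the locality assumption of that paper with a strict inequality. Alternative (b) allows an arbitrarily poor initial reconstruction. Since $\eta_0\eta_1<\eta\le\eta_0/\|A\|^2$, we have $\eta_1\|A\|^2<1$, so Lemma 2.6 applies to every step.

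### 3.2. Convergence up to the stopping index

Apart from alternative (b), the next lemma is the Hilbert space form of results in [5], whose argument goes back to [10]. We include the short proof.

**Lemma 3.3.** *Under Assumption 3.1, for small $\delta$ the index $k_\delta$ is finite and*
$$\sum_{k<k_\delta}\|r_k\|^2\le\frac{\|e_0\|^2}{2C_0}.\tag{3.2}$$
*If $A$ is injective, then $\|e_{k_\delta}\|\to0$ as $\delta\to0$, uniformly over $\|\xi\|\le\delta$.*

*Proof.* For $k<k_\delta$ we have
$$\alpha_k\langle Ae_k,r_k\rangle\ge(\eta-\eta_1/\tau)\|r_k\|^2,\qquad\|\alpha_kA^*r_k+p_k\|^2\le2(\eta_0\eta_1+\nu_0\nu_1)\|r_k\|^2.$$
Provided that $-\langle e_k,p_k\rangle\le\wp\|p_k\|$, it follows that
$$\|e_{k+1}\|^2\le\|e_k\|^2-2C_0\|r_k\|^2.\tag{3.3}$$
In case (a) the proviso holds by induction, since $\|e_0\|\le\wp$ for small $\delta$. In case (b) it holds because $\langle u_k,N(u_k)\rangle\ge0$, so that $-\langle e_k,p_k\rangle\le\langle u^\dagger,p_k\rangle$. Summing (3.3) gives (3.2) and the finiteness of $k_\delta$.

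For exact data, (3.3) holds for all $k$, and so $\sum\|p_k\|<\infty$. If $A$ is injective, Lemma 2.6 shows that the exact-data iterates $u_k^0$ converge to $u^\dagger$.

Now take any sequence of data with $\delta_n\to0$. By continuity, $u_j^{\delta_n}\to u_j^0$ for each $j$. After passing to a subsequence, there are two cases. If $k_{\delta_n}=j$ is constant, then $Au_j^0=v$, so $u_j^0=u^\dagger$. If $k_{\delta_n}\to\infty$, then (3.3) gives $\limsup_n\|e_{k_{\delta_n}}\|\le\|u_j^0-u^\dagger\|$ for every $j$. In both cases the error tends to zero. ∎

### 3.3. Stability analysis

Assumptions 3.1 and 3.2 are in force in Subsections 3.3–3.5. Put $N^\dagger=N(u^\dagger)\ne0$ and
$$\varphi(t)=\|t(A^*A+t^2I)^{-1/2}N^\dagger\|\quad(t>0),\qquad\varphi(0)=0.$$
By the spectral theorem and injectivity, $\varphi$ is nondecreasing and $\varphi(t)\to0$ as $t\to0$. Also $\varphi(\lambda t)\le\lambda\varphi(t)$ for $\lambda\ge1$, and hence $t\le\varphi(t)/\varphi(1)$ for $t\le1$. If $N^\dagger\in\mathcal R(A^*)$, then $\varphi(t)=O(t)$. The Cauchy–Schwarz inequality gives
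$$t\,|\langle N^\dagger,w\rangle|\le\varphi(t)\,(\|Aw\|+t\|w\|).\tag{3.4}$$

Let $\mathcal B$ be the closed ball of radius $\varrho$ about $u^\dagger$, and let $\delta\le\varrho$. The letter $C$ denotes constants depending only on $A$, $u^\dagger$ and the fixed parameters. They do not depend on $\varrho\le1/4$, which we decrease finitely many times.

For small $\varrho$ and $u\in\mathcal B$, Lemma 2.1 and coercivity give
$$\|N'(u)\|\le C,\qquad C^{-1}\le\|N(u)\|\le C,\qquad\langle N'(u)w,w\rangle\ge c\|w\|^2-K\|Aw\|^2.\tag{3.5}$$
Since $\|Au-v^\delta\|\le C\varrho$, the weight in (3.1) at $u\in\mathcal B$ is
$$\beta(u)=\frac{\nu_0\|Au-v^\delta\|^2}{\|N(u)\|}\le C\varrho^2.\tag{3.6}$$

In the next two lemmas, $\xi=Az+\zeta$ is an $\varepsilon$-splitting with $\varepsilon\le\varrho$, and $w_k=e_k-z$. Thus $r_k=Aw_k-\zeta$. From (2.2) we obtain
$$\|\zeta\|^2\le2\delta^2,\qquad\|\zeta\|^2\le2\|Au-v^\delta\|^2\quad\text{for all }u\in\mathcal B.\tag{3.7}$$

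**Lemma 3.4.** *Let $u_k\in\mathcal B$. If $\|r_k\|\ge2\|\zeta\|$, then $\|r_{k+1}\|^2\le\|r_k\|^2-\|r_k\|^4$. Otherwise $\|r_{k+1}\|^2\le5\|\zeta\|^2$.*

*Proof.* We have $r_{k+1}=(I-\alpha_kAA^*)r_k-Ap_k$. Hence (2.5), with $B=A^*$, yields
$$\|r_{k+1}\|^2\le\|r_k\|^2-\tfrac\eta4\|A^*r_k\|^2+C\|r_k\|^4.$$
The second claim follows because $\|\zeta\|^2\le2\varrho^2$. If $\|r_k\|\ge2\|\zeta\|$, then
$$2\varrho\|A^*r_k\|\ge\langle A^*r_k,w_k\rangle=\langle r_k,r_k+\zeta\rangle\ge\tfrac12\|r_k\|^2.$$
This gives the first claim once $\eta/(64\varrho^2)\ge C+1$. ∎

The next estimate is the central one. By (3.7), the forcing caused by $\zeta$ is at most of order $\varepsilon$ times the damping that $\zeta$ itself sustains.

**Lemma 3.5.** *Let $u_k\in\mathcal B$ and $\|r_k\|\le(\tau+4)\delta$. Then*
$$\|w_{k+1}\|^2\le(1-c\beta_k)\|w_k\|^2+C\beta_k(\varepsilon+\varphi(\delta))^2.$$

*Proof.* We omit the index $k$ on the right. We have $w_{k+1}=(I-\alpha A^*A)w-f$ with $f=\beta N(u)-\alpha A^*\zeta$. By (3.6) and (3.7),
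$$\|A^*\zeta\|\le\varepsilon\|\zeta\|^2\le C\varepsilon\beta,$$
and so $\|f\|\le C\beta$. Decompose
$$N(u)=[N(u)-N(u^\dagger+z)]+[N(u^\dagger+z)-N^\dagger]+N^\dagger.$$
Apply (3.5) along segments to the two brackets, and (3.4) with $t=\sqrt\beta$ to the last term. This gives
$$\langle w,f\rangle\ge c\beta\|w\|^2-K\beta\|Aw\|^2-C\varepsilon\beta\|w\|-\varphi(\sqrt\beta)\bigl(\sqrt\beta\|Aw\|+\beta\|w\|\bigr).$$
We may assume $2K\beta\le\eta/4$. Young's inequality then yields
$$-2\langle w,f\rangle\le-c\beta\|w\|^2+\tfrac\eta2\|Aw\|^2+C\beta\bigl(\varepsilon+\varphi(\sqrt\beta)\bigr)^2.$$
Furthermore, $\|f\|^2\le C\beta^2\le C\beta\varphi(\sqrt\beta)^2$. Since $\sqrt\beta\le C\delta$, we also have $\varphi(\sqrt\beta)\le C\varphi(\delta)$. Inserting these bounds in (2.4) proves the claim. ∎

**Lemma 3.6.** *The map $T(u)=u-\eta_1A^*(Au-v^\delta)-\beta(u)N(u)$ satisfies $\|T'(u)\|^2\le1-c\beta(u)$ on $\mathcal B$.*

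*Proof.* Write $\beta=\beta(u)$ and $X=\|Aw\|+\sqrt\beta\|w\|$. Then
$$T'(u)w=(I-\eta_1A^*A)w-f,\qquad f=\beta N'(u)w+(\beta'(u)w)\,N(u).$$
Differentiating (3.6) gives $|\beta'(u)w|\le C\sqrt\beta X$, and hence $\|f\|\le C\sqrt\beta X$. By (3.4) and $\|N(u)-N^\dagger\|\le C\varrho$,
$$\sqrt\beta\,|\langle N(u),w\rangle|\le\bigl(\varphi(\sqrt\beta)+C\varrho\bigr)X\le C\varphi(\varrho)X.$$
Now (2.4), (3.5) and $\beta\le C\varphi(\varrho)$ imply
$$\|T'(u)w\|^2\le\|w\|^2-\tfrac\eta2\|Aw\|^2-2c\beta\|w\|^2+C\varphi(\varrho)X^2.$$
For small $\varrho$, the last term is at most $\frac\eta2\|Aw\|^2+c\beta\|w\|^2$. ∎

### 3.4. Convergence without stopping

**Theorem 3.7.** *Under Assumptions 3.1 and 3.2 there are $\varepsilon_*,\delta_*,C>0$ with the following property. If $\|\xi\|\le\delta\le\delta_*$ and $\omega(\xi)<\varepsilon_*$, then $u_k^\delta$ converges strongly to a limit $u_\infty^\delta$ as $k\to\infty$, and*
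$$\|u_\infty^\delta-u^\dagger\|\le C\bigl(\omega(\xi)+\varphi(\delta)\bigr),$$
$$\sup_{k\ge k_\delta}\|u_k^\delta-u^\dagger\|\le\|u_{k_\delta}^\delta-u^\dagger\|+C\bigl(\omega(\xi)+\varphi(\delta)\bigr).$$
*The threshold $\delta_*$ may depend on Ψ, but $\varepsilon_*$, $C$ and $u_\infty^\delta$ do not.*

*Proof.* Take an $\varepsilon$-splitting with $\omega(\xi)<\varepsilon<\varepsilon_*$. We may assume $c\beta\le1$ on $\mathcal B$. Write the conclusion of Lemma 3.5 as
$$\|w_{k+1}\|^2\le(1-c\beta_k)\|w_k\|^2+c\beta_kE^2,\qquad E=C_1(\varepsilon+\varphi(\delta)).\tag{3.8}$$
Choose $\varepsilon_*$ with $(2+C_1)\varepsilon_*\le\varrho/2$. By Lemma 3.3, choose $\delta_*\le\varrho$ so that $\|e_{k_\delta}\|+C_1\varphi(\delta)\le\varrho/2$ for all $\delta\le\delta_*$.

Lemma 3.4, (3.7) and (3.8) show by induction that, for $k\ge k_\delta$,
$$\|r_k\|\le(\tau+4)\delta,\qquad\|w_k\|\le\max\{\|w_{k_\delta}\|,E\},\qquad\|e_k\|\le\|e_{k_\delta}\|+2\varepsilon+E\le\varrho.\tag{3.9}$$
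To prove convergence, we distinguish two cases.

*Case I: $\zeta=0$.* Here $r_k=Aw_k$, and (2.4) with $f=p_k$ gives
$$\|w_{k+1}\|^2\le\|w_k\|^2-(\tfrac\eta2-C\varrho)\|r_k\|^2.$$
Hence $\sum\|p_k\|<\infty$, and $w_k\to0$ by Lemma 2.6. The limit is $u^\dagger+z$, the unique solution of $Au=v^\delta$.

*Case II: $\zeta\ne0$.* By (3.7), $\beta$ is bounded away from zero on $\mathcal B$. Lemma 3.6 shows that $T$ has Lipschitz constant less than one there.

We claim that $\alpha_k=\eta_1$ for large $k$. By Lemma 3.4, eventually $\|r_k\|^2\le5\|\zeta\|^2$. The vectors $g_k=A^*r_k$ satisfy
$$g_{k+1}=(I-\alpha_kA^*A)g_k-A^*Ap_k,\qquad\|g_k\|^2\le\|Ag_k\|\,\|r_k\|.$$
Put $x_k=\|g_k\|^2/\|\zeta\|^2$. For large $k$, (2.5) gives
$$x_{k+1}\le x_k-\tfrac\eta{20}x_k^2+C_2\|\zeta\|^2.$$
Thus $x_k$ decreases by at least $C_2\|\zeta\|^2$ whenever $x_k^2\ge40C_2\|\zeta\|^2/\eta$, and it never increases by more than $C_2\|\zeta\|^2$. Eventually, therefore, $x_k\le C\|\zeta\|\le C\varrho$. By (3.7),
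$$\|A^*r_k\|^2\le C\varrho\|r_k\|^2\le(\eta_0/\eta_1)\|r_k\|^2,$$
which proves the claim.

Hence $u_{k+1}=T(u_k)$ for large $k$, and $u_k$ converges to the unique fixed point of $T$ in $\mathcal B$. Passing to the limit in (3.8) gives $\lim\|w_k\|\le E$.

In both cases the limit is characterized without reference to Ψ, and $\|u_\infty^\delta-u^\dagger\|\le\varepsilon+E$. Letting $\varepsilon\downarrow\omega(\xi)$ here and in (3.9) completes the proof. ∎

### 3.5. Necessity of the noise condition

For the converse we cannot assume that the iterates converge. We construct a splitting from their time averages instead.

**Theorem 3.8.** *Under Assumptions 3.1 and 3.2 there are $\varrho,\delta_*,C>0$ such that, if $\|\xi\|\le\delta\le\delta_*$ and $E:=\limsup_k\|u_k^\delta-u^\dagger\|<\varrho$, then*
$$\omega(\xi)\le C\bigl(E+\varphi(\delta)\bigr).$$

*Proof.* After discarding finitely many iterates, all $u_k$ lie in $\mathcal B$. For a sequence $(x_k)$, put
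$$[x]_n=\frac{\sum_{k<n}\alpha_kx_k}{\sum_{k<n}\alpha_k}.$$
Along a subsequence,
$$[e]_n\rightharpoonup\bar e,\qquad[\|r\|^2]_n\to s^2,\qquad[\beta/\alpha]_n\to\gamma.$$
Then $\|\bar e\|\le E$ and $\gamma\le Cs^2$. Put $\bar r=A\bar e-\xi$.

Fix $x$ with $\|x\|\le\varrho$, and let $y=Ax-\xi$. We have $A(e_k-x)=r_k-y$, $\alpha_k\|A\|^2\le1$ and $\|p_k\|\le\nu_0\|r_k\|^2$. For small $\varrho$, therefore,
$$\begin{aligned}\|e_{k+1}-x\|^2-\|e_k-x\|^2&\le-2\alpha_k\langle r_k,r_k-y\rangle+(\alpha_k+C\varrho)\|r_k\|^2\\&\le-\tfrac14\alpha_k\|r_k\|^2+4\alpha_k\|y\|^2.\end{aligned}$$
Summation gives $s^2\le16\|y\|^2$. The choices $x=0$ and $x=\bar e$ yield
$$\gamma\le C\delta^2,\qquad\gamma\le C\|\bar r\|^2.\tag{3.10}$$

Summing (1.3) and dividing by $\sum_{k<n}\alpha_k$ shows that
$$[\beta N(u)/\alpha]_n\rightharpoonup-A^*\bar r.\tag{3.11}$$
Since $\|N(u_k)-N^\dagger\|\le C\|e_k\|$, weak lower semicontinuity of the norm gives
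$$\|A^*\bar r+\gamma N^\dagger\|\le C\gamma E.\tag{3.12}$$

If $\gamma=0$, then $A^*\bar r=0$, and the representation $\xi=A\bar e-\bar r$ shows that $\omega(\xi)\le E$.

If $\gamma>0$, let $q=\gamma(A^*A+\gamma I)^{-1}N^\dagger$. Then
$$\|q\|^2+\gamma^{-1}\|Aq\|^2=\langle N^\dagger,q\rangle=\varphi(\sqrt\gamma)^2\le C\varphi(\delta)^2.$$
Set $z=\bar e+q$ and $\zeta=-\bar r-Aq$. Then $\xi=Az+\zeta$ and $\|z\|\le E+C\varphi(\delta)$.

By (3.10), $\|Aq\|\le C\varphi(\delta)\|\bar r\|\le\frac12\|\bar r\|$ for small $\delta$. Hence $\gamma\le C\|\zeta\|^2$. Finally, $A^*\zeta=\gamma q-(A^*\bar r+\gamma N^\dagger)$, so (3.12) gives
$$\|A^*\zeta\|\le C(E+\varphi(\delta))\|\zeta\|^2.\qquad∎$$

Theorems 3.7 and 3.8, together with Lemmas 2.5 and 3.3, give the main criterion.

**Corollary 3.9.** *Let Assumptions 3.1 and 3.2 hold, and let $v^\delta=v+\xi_\delta$ with $\|\xi_\delta\|\le\delta$. The following statements about the limit $\delta\to0$ are equivalent:*

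1. $\sup_{k\ge k_\delta}\|u_k^\delta-u^\dagger\|\to0$;
2. $\limsup_{k\to\infty}\|u_k^\delta-u^\dagger\|\to0$;
3. $\omega(\xi_\delta)\to0$.

*If $\xi_\delta=\delta\xi_0$, they hold if and only if $\xi_0\in\mathcal R(A)$ or $d(2\rho)/d(\rho)\to1$.*

### 3.6. Necessity of the sign condition

A negative value of $m_{u^\dagger}$ causes a nonlocal form of the instability known from Perona–Malik diffusion [13]. The graph term amplifies oscillations that a compact operator cannot see.

**Theorem 3.10.** *In setting (C), let $A$ be compact, $\nu_2D<1$ and $\min m_{u^\dagger}<0$. There is $\varrho>0$ such that, for every $v^\delta\notin\mathcal R(A)$, the starting points $u_0\in\mathcal U$ with*
$$\limsup_{k\to\infty}\|u_k-u^\dagger\|<\varrho$$
*form a meagre set.*

*Proof.* Constant images have $m_u=D$, so $u^\dagger$ is nonconstant. By Lemma 2.1 there are a nonempty open set $O\subset\mathbb T^2$, a number $\mu>0$ and a closed ball $\mathcal B$ of radius $\varrho$ about $u^\dagger$ such that, for all $u\in\mathcal B$,
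$$m_u\le-\mu\ \text{ on }O,\qquad C^{-1}\le\|N(u)\|\le C.$$
The set $A\mathcal B$ is closed and does not contain $v^\delta$. Hence there is $\beta_*>0$ with $\beta_k\ge\beta_*$ whenever $u_k\in\mathcal B$.

Let $F_j$ be the set of starting points for which $u_k\in\mathcal B$ for all $k\ge j$. It is closed, so it suffices to show that its interior is empty.

Suppose $F_j$ contains the closed ball of radius $\epsilon>0$ about $\tilde u_0$. Choose an orthogonal sequence $h_n\in C_c^\infty(O)$ with $\|h_n\|=\epsilon$, so that $h_n\rightharpoonup0$. Let $u_k^n$ be the iterates started at $\tilde u_0+h_n$. Along a diagonal subsequence, their coefficients converge for every $k$ to numbers $\tilde\alpha_k$ and $\tilde\beta_k\in[0,\nu_2]$. Define
$$\tilde u_{k+1}=\tilde u_k-\tilde\alpha_kA^*(A\tilde u_k-v^\delta)-\tilde\beta_kN(\tilde u_k),\qquad\Pi_k=\prod_{i<k}(1-\tilde\beta_im_{\tilde u_i})\in H^2.$$
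We claim that, for each $k$,
$$\|u_k^n-\tilde u_k-\Pi_kh_n\|\to0\qquad\text{as }n\to\infty.\tag{3.13}$$
This is clear for $k=0$. If it holds for $k$, then $u_k^n-\tilde u_k\rightharpoonup0$. Compactness gives $A(u_k^n-\tilde u_k)\to0$, and (2.1) gives
$$N(u_k^n)-N(\tilde u_k)-m_{\tilde u_k}\Pi_kh_n\to0.$$
Inserting these facts in (1.3) proves (3.13) for $k+1$.

For $k\ge j$, the weak limit $\tilde u_k$ lies in $\mathcal B$, and $\tilde\beta_k\ge\beta_*$. Since $m_u\le D$ for every $u$,
$$\Pi_k\ge(1-\nu_2D)^j(1+\mu\beta_*)^{k-j}\quad\text{on }O.$$
The function $\Lambda h_n$ is supported in $O$. Hence (3.13) and (2.1) imply
$$2\varrho\ge\limsup_n\|\Pi_kh_n\|=\limsup_n\|\Pi_k\Lambda h_n\|_{L^2}\ge\epsilon(1-\nu_2D)^j(1+\mu\beta_*)^{k-j}.$$
This is false for large $k$. ∎

Both signs occur. If neighbouring intensities differ by less than $\sqrt{\sigma/2}$, then $m_{u^\dagger}>0$. A sufficiently narrow bump of height $h>\sqrt{\sigma/2}$ on a flat background has, at its peak, a value of $m_{u^\dagger}$ close to $D\psi'(h)<0$. Lemma 3.3 does not use coercivity, so the stopped method still converges for such an image.

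### 3.7. Operators with a null space

We return to the finite setting (F). Partition $S$ into at least two connected pieces, and let $\mathcal P$ be the space of images that are constant on each piece. An image in $\mathcal P$ has *contrast at least $h$* if its values on adjacent pieces differ by at least $h$.

**Theorem 3.11.** *Assume $\ker A\cap\mathcal P=\{0\}$, $\eta_1\|A\|^2\le1$ and $\nu_2\le1/(4D)$. For every $\varrho>0$ there are $h_0,\delta_0,C>0$, depending also on $A$, the partition and the parameters, with the following property. If $u^\dagger\in\mathcal P$ has contrast at least $h\ge h_0$, $\|u_0-u^\dagger\|\le\varrho$, $\|\xi\|\le\delta\le\delta_0$ and $\xi\notin\mathcal R(A)$, then*
$$\limsup_{k\to\infty}\|u_k^\delta-u^\dagger\|\le C\bigl(\delta+e^{-h^2/(2\sigma)}\bigr).$$

*Proof.* Write $\xi=Az+\zeta$ with $A^*\zeta=0$ and $\|z\|\le C\delta\le\varrho$. Then $\zeta\ne0$. The vectors $w_k=e_k-z$ satisfy
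$$w_{k+1}=(I-M_k)w_k-\beta_k\Delta_{u_k}(u^\dagger+z),\qquad M_k=\alpha_kA^*A+\beta_k\Delta_{u_k}.$$
Suppose $\|w_k\|\le2\varrho$, as is the case for $k=0$. Then any two entries of $e_k$ differ by at most $6\varrho$.

Let $\Delta_{\mathcal P}$ be the unweighted Laplacian of the edges inside the pieces. Its kernel is $\mathcal P$. Since $\alpha_k\ge\eta\beta_k/\nu_2$,
$$\tfrac32I\ge M_k\ge\beta_k\Bigl(\tfrac\eta{\nu_2}A^*A+e^{-36\varrho^2/\sigma}\Delta_{\mathcal P}\Bigr)\ge c\beta_kI$$
for some $0<c\le1/(2\nu_2)$. Thus $\|I-M_k\|\le1-c\beta_k$.

Only edges between pieces contribute to $\Delta_{u_k}u^\dagger$. If $h_0$ is large, an edge across which $u^\dagger$ jumps by $t\ge h$ contributes at most
$$te^{-(t-6\varrho)^2/\sigma}\le e^{-h^2/(2\sigma)}$$
at each endpoint. Consequently,
$$\|w_{k+1}\|\le(1-c\beta_k)\|w_k\|+c\beta_kE,\qquad E=C\bigl(\delta+e^{-h^2/(2\sigma)}\bigr).$$
Choose $h_0>6\varrho$ and $\delta_0$ so that $E\le2\varrho$. The estimate then holds for all $k$ by induction.

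No $u_k$ is constant, the map $N$ is bounded, and $\|r_k\|\ge\|\zeta\|>0$. Hence $\inf_k\beta_k>0$, and $\limsup_k\|w_k\|\le E$. ∎

The stopped method behaves differently. Let $Q$ be the orthogonal projection onto $\ker A$. Only $p_k$ changes $Qe_k$, so under Assumption 3.1 the bound (3.2) gives
$$\|u_{k_\delta}^\delta-u^\dagger\|\ge\|Qe_0\|-\frac{\nu_0}{2C_0}\|e_0\|^2.$$
For a fixed initial error with $Qe_0\ne0$ and small $\nu_0$, this is a positive constant independent of $h$ and $\delta$. In this situation, stopping prevents the graph term from recovering the missing information.

## 4. Examples and discussion

Unless stated otherwise, Assumption 3.1 holds, $u^\dagger$ is nonconstant, and $m_{u^\dagger}>0$ in setting (C).

If $\xi_0\notin\overline{\mathcal R(A)}$, then $d$ has a positive limit, and (2.3) holds. When the range is neither dense nor closed, stopping is therefore unnecessary for an open dense set of noise directions. By contrast, the Landweber iterates are bounded only for directions in the meagre set $\mathcal R(A)+\mathcal R(A)^\perp$.

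### 4.1. Computed tomography

In setting (C), let $A$ be the Radon transform of the restriction of $u$ to $[-\pi,\pi]^2$, with $\mathcal V=L^2(S^1\times\mathbb R)$. The angles cover the full circle, as in the experiments of [5].

This operator is injective, and every function in its range satisfies $y(-\theta,-s)=y(\theta,s)$. Hence stopping is unnecessary for every noise direction that lacks this symmetry.

### 4.2. Image deblurring

*Motion blur.* In setting (L), let $B$ average two horizontally adjacent pixels. It is an injective blur, so every image is coercive.

First take $A=B$, and let $\xi_0$ be a unit impulse. The symbol of $B$ has modulus $|\cos(\theta_1/2)|$, so $\xi_0\notin\mathcal R(B)$. Inverting the symbol on $|\theta_1-\pi|\ge t$ produces a vector of norm $O(t^{-1/2})$ with residual $O(t^{1/2})$. Thus $0<d(\rho)\le C/\rho$, which is incompatible with (2.3). Stopping is necessary.

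Now take two exposures, $Au=(Bu,Bu)$. Any noise direction with two different components lies outside $\overline{\mathcal R(A)}$, and stopping is unnecessary.

*Gaussian blur.* For a severely ill-posed problem, redundant data are not needed. In setting (C), let $A:H^2\to L^2$ be a Gaussian convolution. Its range is dense, and its singular values are $s(|j|)$, $j\in\mathbb Z^2$, where $|j|$ is the Euclidean norm and
$$s(t)=\frac{e^{-\kappa t^2}}{1+t^2},\qquad\kappa>0.$$
Let $\xi=\delta\xi_0$, with $\|\xi_0\|=1$ and $|\hat\xi_0(j)|\asymp(1+|j|)^{-p}$ for some $p>1$. For $\gamma>0$ put
$$z=(A^*A+\gamma I)^{-1}A^*\xi,\qquad\zeta=\xi-Az,\qquad\text{so that }A^*\zeta=\gamma z.\tag{4.1}$$
For small $\gamma$, define $J$ by $s(J)^2=\gamma$. Then
$$\|\zeta\|^2\ge\frac{\delta^2}4\sum_{|j|\ge J}|\hat\xi_0(j)|^2\ge C^{-1}\delta^2J^{2-2p}.$$
Treating the $O(J)$ indices with $\bigl||j|-J\bigr|\le1$ separately, we also get
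$$\gamma\|z\|^2\le\delta^2\sum_je^{-2\kappa\left||j|^2-J^2\right|}|\hat\xi_0(j)|^2\le C\delta^2J^{1-2p}.$$
The ratio $\|\zeta\|^2/\gamma$ is at most one at $\gamma=\delta^2$, and it tends to infinity as $\gamma\to0$. Choose $\gamma\le\delta^2$ at which it equals one. Then
$$\omega(\xi)\le\|z\|\le CJ^{-1/2}\le C|\log\delta|^{-1/4},$$
so stopping is unnecessary.

### 4.3. Random noise

The experiments in [5] use normalized Gaussian noise. Accordingly, let $\xi$ be uniformly distributed on the sphere of radius $\delta$ in an $M$-dimensional subspace of $\mathcal V$. Put
$$P=AA^*(AA^*+\delta^2I)^{-1},\qquad t=\delta^{-2}\langle P\xi,\xi\rangle.$$
Then $\mathbb Et\le(\operatorname{tr}P)/M$. With $\gamma=\delta^2$ in (4.1), we have $\|z\|^2\le t$ and $\|\zeta\|\ge\langle\zeta,\xi\rangle/\delta=(1-t)\delta$. Hence $\omega(\xi)\le4\sqrt t$ whenever $t\le1/2$.

It follows that statement 1 of Corollary 3.9 holds in probability if $M=M(\delta)$ satisfies $(\operatorname{tr}P)/M\to0$. For Gaussian blur, $M/|\log\delta|\to\infty$ suffices.

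### 4.4. The choice of image space

In setting (C), the space $H^2$ cannot be replaced by $L^2$. To see this, let $\mathcal U=L^2(\mathbb T^2)$, $\mathcal V=\mathcal U\times\mathbb R$, and
$$Au=\bigl((I-\partial_1)^{-1}u,\,0\bigr),\qquad\xi_0=(f+\partial_1f,\,1),\qquad f(x)=|\sin(x_1/2)|^{3/5}.$$
Then $\xi_0\notin\overline{\mathcal R(A)}$ and $A^*\xi_0=f$. Let $u^\dagger$ be any nonconstant image, and suppose that the long-time error for the noise $\delta\xi_0$ tends to zero with $\delta$.

The map $N$ is Lipschitz on $L^2$, so the derivation of (3.10) and (3.11) remains valid. Since $N$ is also uniformly bounded in $L^\infty$, we obtain
$$\|A^*A\bar e-\delta f\|_{L^\infty}\le C\delta^2.$$
After averaging over $x_2$, the function $A^*A\bar e$ is bounded in $H^2(\mathbb T)\subset C^{1,1/2}(\mathbb T)$. Taking a second difference with step $t$ at the origin gives
$$\delta t^{3/5}\le C(t^{3/2}+\delta^2).$$
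This is false for $t=\delta^{4/3}$ and small $\delta$.

## 5. Concluding remarks

The residual-dependent weight of IRMGL+Ψ acts as a parameter choice rule in its own right. Under Assumptions 3.1 and 3.2, it makes early stopping unnecessary precisely when $\omega(\xi)\to0$. With a null space, continuing the iteration can improve on the stopped reconstruction.

These results concern stability and limits. The contraction factor obtained near the limit is only $1-O(\delta^2)$ per step, so stopping remains useful for saving computation. The borderline case $\min m_{u^\dagger}=0$ is open. It also remains to find the right noise condition for discontinuous images in the continuum, where Subsection 4.4 shows that $\omega(\xi)\to0$ is not enough.
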